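\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax shrinkage toward convex sets under half-Cauchy type priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama and Matsuda proved, with interval arithmetic, that the half-Cauchy prior gives a minimax estimator of a $p$-variate normal mean when the shrinkage target is a point and $p\ge7$. We replace the point by a closed convex set $K$ carrying the uniform prior. For identity covariance and quadratic loss, we prove that the posterior mean is minimax whenever $K$ has codimension at least seven, whatever its shape and size, and that its risk on $K$ is at most $\dim K+1$. The proof needs no computer. For proper beta-type priors on the shrinkage coefficient with a spike $(1-\kappa)^{b-1}$, we find the critical exponent $b_*\approx0.248$. If $b_*<b<1$, minimaxity holds for all convex sets of sufficiently large effective codimension, including thin sets of full dimension. If $b<b_*$, the excess over the minimax risk is unbounded among convex sets of any given positive codimension as $p$ grows. We also show that a sufficiently vague normal prior in place of the uniform prior destroys minimaxity under the half-Cauchy prior.
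\end{abstract}

\noindent\textbf{MSC:} Primary 62C20.\qquad
\textbf{Keywords:} minimaxity, shrinkage, half-Cauchy prior, convex set.

\section{Introduction}\label{sec:intro}

We work with the hierarchical model
\begin{align}
y\mid\beta&\sim N_p(\beta,I_p),\\
\beta\mid\mu,\kappa&\sim N_p(\mu,\kappa^{-1}(1-\kappa)I_p),\\
\mu&\sim\Pi,\qquad \kappa\sim\pi(\kappa),
\end{align}
where $\mu\in\R^p$ and $\kappa\in(0,1)$ are independent. The second stage $\Pi$, which may be improper, describes a structure that $\beta$ is believed to have, and the random effect $\beta-\mu$ allows for departures from it. The posterior mean and its risk are
\begin{equation}\label{est}
\hat\beta=y-\E[\kappa(y-\mu)\mid y],\qquad R(\beta)=\E_\beta\|\hat\beta-\beta\|^2 .
\end{equation}
The estimator is minimax if and only if $R(\beta)\le p$ for all $\beta\in\R^p$, that is, if using the structure does no harm however wrong it is.

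The default recommended by \citet{Gelman} and \citet{PS} for the scale $\lambda=\{(1-\kappa)/\kappa\}^{1/2}$ is a half-Cauchy prior. Its standard version corresponds to the U-shaped density
\begin{equation}\label{HC}
\pi(\kappa)\propto\kappa^{-1/2}(1-\kappa)^{-1/2}.
\end{equation}
The minimax theory of U-shaped priors has concerned a point mass $\Pi$, to which a flat prior on a subspace reduces. After \citet{Str71} and \citet{FSW} had treated priors without a spike at $\kappa=1$, \citet{M98} and \citet{MM23} allowed mild spikes. \citet{MM24} then reached \eqref{HC} for $p\ge7$, using confluent hypergeometric functions and interval arithmetic. These arguments depend on spherical symmetry, which is lost once the second stage has a constraint such as a sign, an ordering or a bound on regression coefficients.

This paper asks whether the half-Cauchy prior remains minimax in such models. We assume the following.
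\begin{enumerate}[label=\textbf{A.\arabic*},leftmargin=*]
\item\label{A1} [second stage] \ $K\subset\R^p$ is a non-empty closed convex set of dimension $q$. For some real $\nu\in[q,p]$ and some concave $w\ge0$ on $K$, not identically zero, $\Pi$ has density $w^{\nu-q}$ with respect to the $q$-dimensional Lebesgue measure on $K$.
\item\label{A2} [scale] \ $\pi(\kappa)=\kappa^{a-1}(1-\kappa)^{b-1}h(\kappa)$, where $a>0$, $b>0$, and $h$ is positive and continuously differentiable on $[0,1]$.
\end{enumerate}
The main case of \ref{A1} is the uniform prior on $K$, with $\nu=q$. In general, $\Pi$ is $1/\nu$-concave in the sense of \citet{Borell}. Our main result is that, under \ref{A1} and \eqref{HC} with $p\ge\nu+7$,
\[
R(\beta)\le\min\left\{p,\ \bigl(\sqrt{\nu+1}+\dist(\beta,K)\bigr)^2\right\}\quad\text{for all }\beta\in\R^p.
\]
The prior on the scale needs no tuning to $K$, and the case $K=\{0\}$ recovers the theorem of \citet{MM24}. We also determine the critical strength of the spike for minimaxity over all convex sets of large codimension. It is given by $b_*\approx0.248$, the root of an explicit equation.

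Minimax estimators that shrink toward convex sets were built from projections by \citet{Bock} and \citet{KT}. \citet{Hartigan} showed that the uniform prior on $K$, without the random effect, has risk at most $q$ on $K$. That risk is unbounded outside $K$. Superharmonic priors can be mixed over arbitrary centers \citep{George}, but they are improper, so this argument does not cover \ref{A2}. The weaker condition of \citet{Stein}, superharmonicity of the square root of the marginal density, is not preserved by mixing. \citet{BSG} recently obtained proper Bayes minimax mixtures over finitely many centers, by flattening the prior on the scale according to the diameter of the set of centers. Here convexity takes the place of flattening. It enters through the theorem of \citet{Prekopa} and the Poincar\'e inequality with which \citet{CFM} proved the (B) conjecture.

Section~\ref{sec:prop} reduces the problem to inequalities in the single variable $\kappa$. Section~\ref{sec:minimax} states and proves the main theorems. Section~\ref{sec:ex} gives examples and shows that \ref{A1} cannot be weakened to log-concavity.

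\section{Properties of the marginal density and the posterior}\label{sec:prop}

We assume \ref{A1} and \ref{A2}, and translate so that $0\in K$. From now on $\E$ is the posterior expectation given $y$, and $\E_\beta$ is the expectation over $y$. The correlation inequality is the fact that two non-decreasing functions of one random variable have non-negative covariance. Put
\[
u=\sqrt\kappa,\qquad r=\E[y-\mu\mid\kappa],\qquad\Sigma=\Cov(\mu\mid y,\kappa),\qquad M_j=\E[u^j].
\]
For a number $k\in[0,p-\nu]$, to be chosen in each proof, define
\begin{equation}\label{defs}
\begin{gathered}
g(u)=-\log\left(u^{p-k}\int e^{-u^2\|y-\mu\|^2/2}\,\Pi(\rd\mu)\right),\\
n=p-k-\kappa\tr\Sigma,\qquad\psi=ug'(u)=\kappa\|r\|^2-n .
\end{gathered}
\end{equation}
These are smooth functions of $u>0$. A subscript $u$ denotes differentiation in $u$. The posterior density of $\kappa$ is
\begin{equation}\label{post}
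f(\kappa)\propto\kappa^{k/2}e^{-g(\sqrt\kappa)}\pi(\kappa).
\end{equation}

\begin{lem}\label{lem:risk}
The marginal density is finite, and
\begin{align}
R(\beta)&=p-\E_\beta[T],\quad\text{where }T=\|\E[\kappa r]\|^2-2\E[\kappa(\psi-k)],\label{sure}\\
R(\beta)&=p+\E_\beta\bigl[\E[\kappa(\psi-k)]-(y-\beta)^\top\E[\kappa r]\bigr].\label{sure2}
\end{align}
\end{lem}

\begin{proof}
Up to a constant, the marginal density is $m(y)=\iint\kappa^{p/2}e^{-\kappa\|y-\mu\|^2/2}\Pi(\rd\mu)\pi(\kappa)\rd\kappa$, so $m(y)\ge ce^{-\|y\|^2}$ for some $c>0$. Since $w$ grows at most linearly,
\[
\int e^{-\kappa\|y-\mu\|^2/4}\,\Pi(\rd\mu)\le C\kappa^{-\nu/2}(1+\|y\|)^\nu .
\]
Thus $m$ is finite and $\E[e^{\kappa\|y-\mu\|^2/4}]\le C'(1+\|y\|)^\nu e^{\|y\|^2}$. By Jensen's inequality, $\E[\kappa\|y-\mu\|^2]=O(1+\|y\|^2)$. The first two derivatives of $\log m$ therefore grow polynomially, and the identity of \citet{Stein} gives
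\[
R(\beta)=p+\E_\beta\bigl[2\Delta m/m-\|\nabla m/m\|^2\bigr].
\]
Here $\nabla m/m=-\E[\kappa r]$ and $\Delta m/m=\E[\kappa^2\|y-\mu\|^2-p\kappa]=\E[\kappa(\psi-k)]$, which gives \eqref{sure}. Averaging \eqref{sure} with the direct expansion of $\E_\beta\|y-\beta-\E[\kappa r]\|^2$ gives \eqref{sure2}.
\end{proof}

We call
\begin{equation}\label{eff}
k_*(K)=\sup_V\left\{p-\dim V-\sup_{\mu\in K}\dist(\mu,V)^2\right\}
\end{equation}
the \emph{effective codimension} of $K$, where $V$ ranges over affine subspaces. It is the largest saving in risk that a projection estimator can guarantee on $K$, and $k_*(K)\ge p-q$.

The next lemma contains all the geometry that we need. Its Part~\ref{g3} is an equality for a point mass with $k=p$, and it is our substitute for spherical symmetry.

\begin{lem}\label{lem:geo}
For $0<\kappa\le1$ the following hold.
\begin{enumerate}
\item\label{g1} $n\ge0$ and $n+k\ge k_*(K)$.
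\item\label{g2} $g$ is convex, $\psi$ is bounded for fixed $y$, and $(n/u)_u\le-u^2\|r_u\|^2$.
\item\label{g3} $\|\E[\kappa r]\|^2\ge M_2\E[\psi]+M_1\E[un]$.
\item\label{g4} $\|r\|^2+n/\kappa$ is non-increasing in $\kappa$.
\item\label{g5} If $k=p-\nu$, then $\psi\le\kappa r^\top(y-\beta_0)$ for every $\beta_0\in K$.
\end{enumerate}
\end{lem}

\begin{proof}
For $x\in\R^p$ and $u>0$, define $\Psi$ by
\begin{equation}\label{Psi}
e^{-\Psi(x,u)}=u^{p-k}\int e^{-\|x-u\mu\|^2/2}\,\Pi(\rd\mu)
=u^{p-k-\nu}\int_{uK}e^{-\|x-z\|^2/2}\{uw(z/u)\}^{\nu-q}\rd z,
\end{equation}
where $\rd z$ is Lebesgue measure on the span of $K$. The set $\{(z,u):u>0,\ z\in uK\}$ is convex and $uw(z/u)$ is concave on it. The last integrand is thus log-concave in $(x,u,z)$. Marginals of log-concave functions are log-concave \citep{Prekopa} and $p-k-\nu\ge0$, so $\Psi$ is jointly convex. At $x=uy$ we have
\[
\Psi=g(u),\qquad\nabla_x\Psi=ur,\qquad\nabla_x^2\Psi=I_p-\kappa\Sigma\preceq I_p .
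\]

[Part \ref{g1}] Convexity gives $\kappa\Sigma\preceq I_p$, and hence $\kappa\tr\Sigma\le q\le p-k$. Splitting the trace into the directions parallel and orthogonal to $V$ gives $\kappa\tr\Sigma\le\dim V+\sup_{\mu\in K}\dist(\mu,V)^2$.

[Part \ref{g2}] Let $z(u)=ur$ and let $e\in\R^p$ be a unit vector. The Cauchy--Schwarz inequality for the Hessian of $\Psi$, applied to $(e,0)$ and $(y,1)$, gives $(e^\top z_u)^2\le g''(u)$. Hence
\begin{equation}\label{coco}
\|z_u\|^2\le g''(u).
\end{equation}
In particular $g$ is convex and $-p\le\psi\le ug'(1)$. Since $n/u=\|z\|^2/u-g'$,
\[
(n/u)_u\le\frac{2z^\top z_u}{u}-\frac{\|z\|^2}{u^2}-\|z_u\|^2=-u^2\|r_u\|^2.
\]

[Part \ref{g3}] Integrating \eqref{coco} gives a form of the familiar co-coercivity of gradients of convex functions,
\[
\|z(u)-z(v)\|^2\le(u-v)\{g'(u)-g'(v)\}.
\]
Substituting $\|z(u)\|^2=ug'(u)+n(u)$, we obtain
\[
2z(u)^\top z(v)\ge vg'(u)+ug'(v)+n(u)+n(v).
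\]
Multiply by $uv/2$ and average over independent posterior draws $u$ and $v$.

[Part \ref{g4}] We use the following result of \citet{CFM}. If a probability density $e^{-U}$ is smooth with $\nabla^2U\succeq I$, and $\varphi$ is a smooth square integrable function whose gradient has mean zero, then $\Var(\varphi)$ is at most half the mean of $\|\nabla\varphi\|^2$. For $X$ with such a density, this gives
\[
\Var(\|X-\E X\|^2)\le2\tr\Cov(X).
\]
The inequality extends to every $X$ whose density is a standard normal density times a log-concave function: apply it to $\sqrt{1-\delta}X+\sqrt\delta Z$, with $Z$ independent standard normal, and let $\delta\to0$.

Let $W=y-\mu$, and take all moments conditionally on $(y,\kappa)$. The choice $X=\sqrt\kappa\mu$, in the span of $K$, gives $\Var(\|W-r\|^2)\le2\tr\Sigma/\kappa\le2q/\kappa^2$. The derivative in $\kappa$ of a conditional mean is $-1/2$ times the covariance with $\|W\|^2$. With $\tau=\Cov(W,\|W-r\|^2)$, it follows that
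\[
\frac{\rd\|r\|^2}{\rd\kappa}=-r^\top\tau-2r^\top\Sigma r,\qquad
\frac{\rd\tr\Sigma}{\rd\kappa}=-r^\top\tau-\frac12\Var(\|W-r\|^2).
\]
The terms in $\tau$ cancel in the derivative of $\|r\|^2+n/\kappa=\|r\|^2-\tr\Sigma+(p-k)/\kappa$. This derivative is therefore at most $(q-p+k)/\kappa^2\le0$.

[Part \ref{g5}] For $s>0$ and $z\in uK$, we have $z+s\beta_0\in(u+s)K$ and
\[
(u+s)\,w\bigl((z+s\beta_0)/(u+s)\bigr)\ge uw(z/u).
\]
By \eqref{Psi}, $\Psi(x+s\beta_0,u+s)\le\Psi(x,u)$. Hence $\nabla\Psi^\top(\beta_0,1)\le0$ and $g'(u)=\nabla\Psi^\top(y,1)\le ur^\top(y-\beta_0)$.
\end{proof}

For the uniform prior, Part~\ref{g5} is essentially the inequality behind the theorem of \citet{Hartigan}.

Convexity of $g$ also limits the spread of the posterior of $u$. Because of the spike, this posterior is not log-concave, and we prove the reverse H\"older inequality that we need directly.

\begin{lem}\label{lem:mom}
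Let $u\in(0,1)$ have a density proportional to $u^{\alpha-1}(1-u)^{b-1}e^{-G(u)}$, where $\alpha,b>0$ and $G$ is convex and continuously differentiable on $(0,1]$. Write $M_j$ for its moments, and put $t_j=M_{j+1}/M_j$ and $o_j=t_j/(1-t_j)$ for $j\ge0$.
\begin{enumerate}
\item\label{m1} $o_j\le(\alpha+j)\max\{1/b,\,o_0/\alpha\}$.
\item\label{m2} There is $\Lambda$, depending only on $\alpha$ and $b$, such that $o_j\le o_{j+1}\le\Lambda o_j$ for all $j$. One may take any $\Lambda>1$ that satisfies
\begin{equation}\label{Lam}
4b(\Lambda-1)\{\alpha(\Lambda-1)-1\}\ge\Lambda^2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $o_j\le o_{j+1}$. Let $\alpha_j=\alpha+j$ and $c_j=\alpha_j/o_j-b$. Both $e^{-G}$ and $G'$ are bounded above, and integration by parts gives
\[
\frac{\E[u^{j+1}(1-u)G'(u)]}{\E[u^{j+1}(1-u)]}=\frac{\alpha_j(M_j-M_{j+1})-bM_{j+1}}{M_{j+1}-M_{j+2}}=c_j(1+o_{j+1}).
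\]
The left side is non-decreasing in $j$ by the correlation inequality. Thus
\begin{equation}\label{rec}
c_j\le\rho_jc_{j+1},\qquad\text{where }\rho_j=\frac{1+o_{j+2}}{1+o_{j+1}}\in\left[1,\frac{o_{j+2}}{o_{j+1}}\right].
\end{equation}

[Part \ref{m1}] By \eqref{rec}, $c_{j+1}\le0$ implies $c_j\le c_{j+1}$. Hence $c_j\ge\min\{0,c_0\}$ for all $j$, which is the claim.

[Part \ref{m2}] Assume \eqref{Lam}, and suppose that $o:=o_{j+1}>\Lambda o_j$ for some $j$. Since $\Lambda\alpha_j>\alpha_{j+1}$, we have $c_j>c_{j+1}$, which forces $c_{j+1}>0$. By \eqref{rec},
\begin{align*}
c_{j+1}(o_{j+2}-\Lambda o)&>(\Lambda\alpha_j/o-b)(1+o)-c_{j+1}(1+\Lambda o)\\
&=\frac{\alpha_j(\Lambda-1)-1}{o}+b(\Lambda-1)o-\Lambda\ge0,
\end{align*}
where the last step uses \eqref{Lam} and the inequality of arithmetic and geometric means. So $o_{j+2}>\Lambda o_{j+1}$. By induction, $o_i$ grows geometrically for $i>j$, while $c_i>0$ means $o_i<\alpha_i/b$. This is a contradiction.

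For general $\alpha$ and $b$, condition \eqref{Lam} holds with $\Lambda=2$ and with $\alpha_{j_0}$ in place of $\alpha$, for some $j_0=j_0(\alpha,b)$. This bounds $o_{j+1}/o_j$ for $j\ge j_0$. By \eqref{rec}, $\alpha_j/o_j\le\rho_j\alpha_{j+1}/o_{j+1}$. Hence $\alpha_jo_{j+1}/o_j$ is non-decreasing in $j$, which bounds the remaining ratios.
\end{proof}

\section{Minimaxity}\label{sec:minimax}

For $0<b<1$ and $x\ge0$, let
\begin{equation}\label{F}
F_b(x)=x\int_0^1e^{-x(1-s)}s^{b-1}\rd s,\qquad
S_b(x)=\sum_{i=1}^\infty\frac{b(1-b)\,x^i}{i!\,(i+b-1)(i+b)}.
\end{equation}
From $F_b(x)=x^{1-b}e^{-x}\int_0^xe^ss^{b-1}\rd s=e^{-x}\sum_{i\ge0}x^{i+1}/\{i!\,(i+b)\}$, we get
\begin{equation}\label{ode}
F_b'(x)=1-F_b(x)+(1-b)\frac{F_b(x)}{x}=\frac{e^{-x}}{b}\{1-S_b(x)\}.
\end{equation}
So $F_b$ increases up to the root $x_b$ of $S_b(x)=1$ and decreases afterwards. Its maximum is
\[
F_b(x_b)=1+\eta_b,\qquad\eta_b=\frac{1-b}{x_b-1+b}>0 .
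\]
By \eqref{F}, $\eta_b$ is strictly decreasing in $b$. We define $b_*$ by $\eta_{b_*}=1$, or equivalently by
\begin{equation}
S_{b_*}(2-2b_*)=1 .
\end{equation}
To three decimals, $S_b(2-2b)$ equals $1.026$ at $b=0.24$ and $0.993$ at $b=0.25$, and $b_*\approx0.248$. As in \citet{MM23}, we write $H(\kappa)=\kappa h'(\kappa)/h(\kappa)$.

\begin{thm}\label{thm:HC}
Assume \ref{A1} with $p\ge\nu+7$. Under the half-Cauchy prior \eqref{HC}, $R(\beta)<p$ for every $\beta\in\R^p$. In particular, $\hat\beta$ is minimax.
\end{thm}

\begin{thm}\label{thm:gen}
Let $\pi$ satisfy \ref{A2}.
\begin{enumerate}
\item\label{t1} Suppose that $b\ge1$ and $H$ is non-increasing. Then $\hat\beta$ is minimax for every $\Pi$ satisfying \ref{A1} with $p-\nu\ge2a+4$.
\item\label{t2} Suppose that $b_*<b<1$. There is $k_0$, depending only on $\pi$, such that $\hat\beta$ is minimax for every $p$ and every $\Pi$ satisfying \ref{A1} with $k_*(K)\ge k_0$.
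\item\label{t3} Suppose that $b<b_*$. For every integer $k\ge1$ and every $C>0$, there are $p$ and a Euclidean ball $K\subset\R^p$ of codimension $k$ such that $\sup_\beta R(\beta)>p+C$ under the uniform prior on $K$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:risk}
Under \ref{A1} and \ref{A2} with $h\equiv1$, we have $R(\beta)^{1/2}\le(\nu+2b)^{1/2}+\dist(\beta,K)$ for every $\beta\in\R^p$.
\end{thm}

Part~\ref{t1} of Theorem~\ref{thm:gen} is the classical condition for a point \citep{Str71,FSW}, with $p$ replaced by $p-\nu$. A stronger spike improves the bound of Theorem~\ref{thm:risk}, and Parts~\ref{t2} and~\ref{t3} of Theorem~\ref{thm:gen} show how far this can be taken. If $K$ is bounded, the prior is proper and the minimax estimators above are admissible. The number $7$ in Theorem~\ref{thm:HC} cannot be replaced by $4$, even for a point \citep{Str72}. We do not decide the cases in between, nor the case $b=b_*$.

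We first collect the common steps of the proofs. By Part~\ref{g3} of Lemma~\ref{lem:geo},
\begin{equation}\label{T}
T\ge M_2\{\E[(1-\kappa)\psi]+2k\}-(2-M_2)\E[\kappa\psi]+M_1\E[un].
\end{equation}
Let $\chi$ be bounded and locally Lipschitz on $(0,1]$, with $\chi(1)=0$ and $\kappa\chi'(\kappa)$ bounded above. Integrating $(2\kappa\chi f)'$ over $(0,1)$ and using \eqref{post}, we obtain
\begin{equation}\label{ibp}
\E[\chi\psi]=\E\left[2\kappa\chi'+\chi\left\{k+2a+2H+2(1-b)\frac{\kappa}{1-\kappa}\right\}\right].
\end{equation}
In particular,
\begin{equation}\label{ibp1}
\E[(1-\kappa)\psi]=\E[(1-\kappa)(k+2a+2H)]-2bM_2 .
\end{equation}
It remains to bound $\E[\kappa\psi]$, and for $b<1$ the spike rules out $\chi=\kappa$. For a point, \citet{MM23} in effect multiply by $1-e^{-(1-\kappa)\|y\|^2/2}$. We follow this idea, but use $F_b$ in place of the exponential and a function of $\kappa$ in place of $\|y\|^2$.

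\begin{lem}\label{lem:spike}
Let $0<b<1$, $\epsilon>0$, $B\ge0$, $c\ge0$, and let $j\ge1$ be an integer. Suppose that
\[
D(\kappa)=\max\{\|r\|^2+\epsilon n/\kappa-B,\ 0\}
\]
satisfies $2\kappa D'(\kappa)\le cD(\kappa)$ almost everywhere. Then, for a constant $C_b$ depending only on $b$ and some function $\omega$ of $\kappa$ with values in $[-\eta_b,1]$,
\begin{align*}
\E[\kappa\psi]\le{}&\E\Bigl[\kappa\Bigl\{k+2a+2+2H+2(1-b)\sum_{i=1}^j\kappa^i+cC_b\Bigr\}\Bigr]\\
&+\E\bigl[\kappa^{j+1}\omega\,(B\kappa-k-2a-2H-2j-2)\bigr]+(1+\epsilon)\eta_b\frac{M_{2j+3}}{M_2}\E[un].
\end{align*}
\end{lem}

\begin{proof}
Let $\Omega(x)=1-F_b(\min\{x,x_b\})$. This function is continuously differentiable and decreases from $1$ to $-\eta_b$. By \eqref{ode},
\begin{equation}\label{Om}
\Omega'(x)+(1-b)\frac{1-\Omega(x)}{x}\le-\Omega(x)\qquad(x>0),
\end{equation}
with equality for $x\le x_b$. Put
\[
C_b=\max_{x\ge0}x|\Omega'(x)|,\qquad x=\frac{(1-\kappa)D(\kappa)}2,\qquad\omega=\Omega(x),\qquad\chi=\kappa-\kappa^{j+1}\omega .
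\]
Then $\chi(1)=0$. Since $\Omega'\le0$ and $\rd x/\rd\kappa\le-D/2+cx/(2\kappa)$, we have
\begin{gather*}
2\kappa\chi'\le2\kappa-2(j+1)\kappa^{j+1}\omega+\kappa^{j+2}D\,\Omega'(x)+cC_b\kappa,\\
\frac{2\kappa\chi}{1-\kappa}=2\kappa\sum_{i=1}^j\kappa^i+\kappa^{j+2}D\,\frac{1-\omega}{x},
\end{gather*}
where the last term is read as zero if $D=0$. Insert these in \eqref{ibp}, apply \eqref{Om}, and add $\E[\kappa^{j+1}\omega\psi]$ to both sides. This bounds $\E[\kappa\psi]$ by the first expectation in the statement plus
\[
\E\bigl[\kappa^{j+1}\omega\,(\psi-\kappa D-k-2a-2H-2j-2)\bigr].
\]
If $D>0$, then $\psi-\kappa D=B\kappa-(1+\epsilon)n$. If $D=0$, then $\omega=1$ and $\psi\le B\kappa-(1+\epsilon)n$. In both cases,
\[
\omega(\psi-\kappa D)\le\omega B\kappa+(1+\epsilon)\eta_bn .
\]
Finally, $n/u$ is non-increasing by Lemma~\ref{lem:geo}. The correlation inequality, under the posterior weighted by $u^2$, gives $\E[\kappa^{j+1}n]\le(M_{2j+3}/M_2)\E[un]$.
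\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HC}]
Take $k=7$, whatever the value of $p-\nu\ge7$. By \eqref{sure}, it suffices to prove $T>0$ for every $y$.

[The upper bound of $\E[\kappa\psi]$]\quad We have $S_{1/2}(x)=\sum_{i\ge1}x^i/\{i!\,(4i^2-1)\}$. At $x=9/4$, the first five terms sum to less than $0.995$. The sixth is less than $0.0013$, and each later term is less than a third of the preceding one. Hence $x_{1/2}>9/4$ and $\eta_{1/2}<2/7$.

By Part~\ref{g4} of Lemma~\ref{lem:geo}, Lemma~\ref{lem:spike} applies with $\epsilon=1$ and $c=0$. With $j=1$ and $B=13$, it gives
\[
\E[\kappa\psi]\le10M_2+\E\bigl[\kappa\{\kappa+\omega\kappa(13\kappa-12)\}\bigr]+\frac47\frac{M_5}{M_2}\E[un].
\]
The expression in braces is at most $(2+4\kappa)/3$. As it is linear in $\omega$, it suffices to check this at $\omega=1$ and $\omega=-2/7$. For $\omega=1$ it is convex in $\kappa$, with values $0$ and $2$ at the end points. For $\omega=-2/7$ the claim is $78\kappa^2-65\kappa+14\ge0$, and the discriminant is $-143$. Thus
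\[
\E[\kappa\psi]\le9M_2+\frac{5M_2+4M_4}{3}+\frac47\frac{M_5}{M_2}\E[un].
\]
By \eqref{ibp1}, $\E[(1-\kappa)\psi]=8-9M_2$. So \eqref{T} yields
\begin{equation}\label{T12}
T\ge\frac{M_2}{3}\,\Delta_1+\E[un]\,\Delta_2,
\end{equation}
where
\[
\Delta_1=12-(2-M_2)\left(5+4\frac{M_4}{M_2}\right),\qquad\Delta_2=M_1-\frac47(2-M_2)\frac{M_5}{M_2}.
\]

The posterior density of $u$ is proportional to $u^7(1-u^2)^{-1/2}e^{-g(u)}$. It has the form in Lemma~\ref{lem:mom} with $\alpha=63/8$, $b=1/2$ and
\[
G(u)=g(u)+\tfrac12\log(1+u)-\tfrac18\log u .
\]
This $G$ is convex because $2u\le1+u$. Condition \eqref{Lam} holds for $\Lambda=1.43$, since $0.86\times2.38625>2.05>1.43^2$.

[The lower bound of $\Delta_1$]\quad We have $M_2=t_0t_1$ and $M_4/M_2=t_2t_3$. Move a pair $(s,s')$ from $(t_0,t_1)$ to $(t_2,t_3)$ in unit time, linearly in the log-odds. Each log-odds increases by at most $2\log\Lambda$. The derivative of $ss'$ is therefore at most
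\[
2\log\Lambda\cdot ss'(2-s-s')\le2\log\Lambda\cdot(2/3)^3<0.212 .
\]
Hence $M_4/M_2\le M_2+0.212$, and
\[
12-\Delta_1\le\frac{(8-4M_2)(5.848+4M_2)}4\le\frac{13.848^2}{16}<11.99 .
\]

[The lower bound of $\Delta_2$]\quad Put $t=t_0=M_1$. Since $\Lambda^2<2.1$ and $\Lambda^4<4.2$,
\[
\frac{M_5}{M_2}=t_2t_3t_4\le\frac{2.1t}{1+1.1t}\left(\frac{4.2t}{1+3.2t}\right)^2 .
\]
As $M_2\ge t^2$, we have $\Delta_2\ge0$ provided that $21.168\,t^2(2-t^2)\le(1+1.1t)(1+3.2t)^2$, that is,
\[
25.056\,t^2\le1+7.5t+11.264\,t^3+21.168\,t^4 .
\]
This follows from $1+21t^4\ge9t^2$ and $7.5t+11t^3\ge18t^2$.

Thus $\Delta_1>0$ and $\Delta_2\ge0$, and \eqref{T12} gives $T>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
{}[Part \ref{t1}] Take $k=p-\nu$. For $b\ge1$, identity \eqref{ibp} also holds for $\chi=1$ and $\chi=\kappa$ if $2f(1)$ is subtracted from its right side. The function $\tilde H=H+(1-b)\kappa/(1-\kappa)$ is non-increasing and vanishes at $0$. Hence $\E[\kappa\tilde H]\le M_2\E[\tilde H]\le0$, and \eqref{T} gives
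\[
T\ge(k-2a-4)M_2+2M_2\E[\tilde H]-4\E[\kappa\tilde H]+2(2-M_2)f(1)\ge0 .
\]

[Part \ref{t2}] Take $k=0$, so that $n\ge k_*(K)$. All constants below depend only on $\pi$. Since $\eta_b<1$, we can fix $\epsilon>0$ with $\theta=(1+\epsilon)\eta_b<1$. For $D=\|r\|^2+\epsilon n/\kappa$, Part~\ref{g2} of Lemma~\ref{lem:geo} gives
\[
2\kappa D'(\kappa)=uD_u\le2ur^\top r_u-\epsilon u^2\|r_u\|^2\le\|r\|^2/\epsilon\le D/\epsilon .
\]
So Lemma~\ref{lem:spike} applies with $B=0$ and $c=1/\epsilon$. Together with \eqref{T} and \eqref{ibp1}, it shows that for each $j$ there is a constant $C(j)$ such that
\begin{equation}\label{Tgen}
T\ge-C(j)M_2+\E[un]\left\{M_1-\theta(2-M_2)\frac{M_{2j+3}}{M_2}\right\}.
\end{equation}
We claim that $j$ can be chosen so that the term in braces is always at least $(1-\theta)M_1/2$.

Choose $\delta>0$ such that $\theta(2-t^2)\le(1+\theta)t/2$ for $1-\delta\le t\le1$. If $M_1\ge1-\delta$, the claim holds for every $j$, because $M_2\ge M_1^2$ and $M_{2j+3}\le M_2$.

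For the other case, let tildes refer to the density proportional to $u^{2a-1}(1-u)^{b-1}e^{-g(u)}$, to which Lemma~\ref{lem:mom} applies. Its ratio to the posterior density of $u$ lies in $[1/C_0,C_0]$, since $(1+u)^{b-1}h(u^2)$ is bounded away from zero and infinity. If $M_1<1-\delta$, then $1-\tilde M_1\ge\delta/C_0$, so $\tilde o_0\le C_0/\delta$. Lemma~\ref{lem:mom} then gives $\tilde o_i\le C_1(i+1)$ for all $i$, and $\tilde t_2\le\Lambda^2\tilde t_0$. Therefore
\[
\frac{M_{2j+3}}{M_1M_2}\le C_0^3\,\frac{\tilde t_2}{\tilde t_0}\prod_{i=3}^{2j+2}\tilde t_i
\le C_0^3\Lambda^2\prod_{i=3}^{2j+2}\left(1-\frac1{1+C_1(i+1)}\right).
\]
The right side tends to zero. Fixing $j$ so that it is at most $1/2$ proves the claim.

In either case, $M_2\le C_0\tilde t_0\tilde t_1\le C_0^3\Lambda M_1^2$ and $\E[un]\ge k_*(K)M_1$. By \eqref{Tgen},
\[
T\ge M_1^2\left\{\frac{1-\theta}2\,k_*(K)-C(j)C_0^3\Lambda\right\},
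\]
which is non-negative once $k_*(K)$ exceeds a constant.

[Part \ref{t3}] We use the fact that a ball of high dimension acts on the posterior as a truncation of $\kappa$. Let $p=q+k$ and $y=(y_1,y_2)\in\R^q\times\R^k$. For $\kappa_0\in(0,1)$, take
\[
K=\{(\mu_1,0):\|\mu_1\|^2\le q(1+1/\kappa_0)\},\qquad\beta=(0,\beta_2).
\]
We first let $q\to\infty$ with $\kappa_0$ and $\beta_2$ fixed, using this $k$ in \eqref{defs}. Let $A_\kappa=\{z\in\R^q:(y_1-z/\sqrt\kappa,0)\in K\}$, let $\gamma$ be the standard normal law on $\R^q$, and put
\[
Q(\kappa)=\gamma(A_\kappa),\qquad\varpi(\kappa)=\kappa^{k/2}e^{-\kappa\|y_2\|^2/2}\pi(\kappa).
\]
Then $f\propto Q\varpi$, $\psi=\kappa\|y_2\|^2-2\kappa Q'/Q$ and $r=(r_1,y_2)$, where
\[
2\kappa Q'=\int_{A_\kappa}(q-\|z\|^2)\gamma(\rd z),\qquad\sqrt\kappa\,r_1=\frac1Q\int_{A_\kappa}z\,\gamma(\rd z).
\]
It follows that
\begin{equation}\label{Qb}
|2\kappa Q'|\le\sqrt{2q(1-Q)},\qquad Q\sqrt\kappa\,\|r_1\|\le\sqrt{Q(1-Q)},\qquad\kappa\|r_1\|^2\le2\log(1/Q).
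\end{equation}
The first two bounds come from the Cauchy--Schwarz inequality. The third comes from Jensen's inequality for $\exp(\sqrt\kappa\,r_1^\top z)$ under $\gamma$ conditioned on $A_\kappa$. Also,
\begin{equation}\label{Tball}
-T=2\E[\kappa\psi]-2kM_2-M_2^2\|y_2\|^2-\|\E[\kappa r_1]\|^2 .
\end{equation}

The event $\bigl|\|y_1\|^2/q-1\bigr|>q^{-1/4}$ has probability at most $2e^{-\sqrt q/8}$, and $|T|=O(q+\|y\|^2)$. This event therefore contributes $o(1)$ to $\E_\beta[T]$, and we work on its complement. Fix $\kappa_1\in(\kappa_0,1)$. Normal and chi-square tail bounds show, uniformly in such $y_1$, that $Q(\kappa)\to1\{\kappa>\kappa_0\}$ for $\kappa\ne\kappa_0$, and that $1-Q$ is exponentially small in $q$ uniformly on $[\kappa_1,1]$. Hence, for each $y_2$, the posterior converges in total variation to the density $f_0\propto\varpi$ on $[\kappa_0,1)$. Let $\E_0$ denote expectation under $f_0$.

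By \eqref{Qb}, $\E[\kappa r_1]\to0$, and for large $q$
\[
\|\E[\kappa r_1]\|^2\le2\log\E[1/Q]=2\log\frac{\int\varpi}{\int Q\varpi}=O(1+\|y_2\|^2).
\]
Next take a smooth $\chi$ with $\chi=\kappa$ on $[0,\kappa_1]$ and $\chi(1)=0$. By \eqref{Qb},
\[
\E[\kappa\psi]=\E[\chi\psi]+\|y_2\|^2\E[(\kappa-\chi)\kappa]+o(1),
\]
uniformly in $y_2$. By \eqref{ibp}, $\E[\chi\psi]$ is the posterior mean of a bounded function that does not depend on $q$ or $y$. Passing to the limit and undoing the integration by parts on $[\kappa_0,1)$, we find
\[
\E[\kappa\psi]\to\|y_2\|^2\E_0[\kappa^2]-2\kappa_0^2f_0(\kappa_0).
\]
Every term of \eqref{Tball} is $O(1+\|y_2\|^2)$. By dominated convergence and $\E_0[\kappa^2]\ge\E_0[\kappa]^2\ge\kappa_0^2$,
\begin{equation}\label{limq}
\lim_{q\to\infty}\{R(\beta)-p\}\ge\kappa_0^2\,\E_\beta\bigl[\|y_2\|^2-4f_0(\kappa_0)\bigr]-2k .
\end{equation}

Now let $\|\beta_2\|^2=2N$ and $\kappa_0=1-x_b/N$, with $N\to\infty$. Then $\xi=\|y_2\|^2/(2N)\to1$ in mean square, and uniformly in $y_2$
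\[
f_0(\kappa_0)=\{1+o(1)\}\frac{N\xi}{F_b(x_b\xi)} .
\]
Since $F_b(x)\ge1-e^{-x}\ge x/(1+x)$, the ratio $\xi/F_b(x_b\xi)\le\xi+1/x_b$ is uniformly integrable. The right side of \eqref{limq} is thus
\[
2N\left(1-\frac2{1+\eta_b}\right)+o(N),
\]
which tends to infinity because $\eta_b>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Take $k=p-\nu$, and let $\beta_0$ be the point of $K$ nearest to $\beta$. By Part~\ref{g5} of Lemma~\ref{lem:geo},
\[
(y-\beta)^\top\E[\kappa r]\ge\E[\psi]-(\beta-\beta_0)^\top\E[\kappa r].
\]
Substituting this and \eqref{ibp1} in \eqref{sure2} gives
\[
R(\beta)\le\nu-2a+2(a+b)\E_\beta[M_2]+(\beta-\beta_0)^\top\E_\beta\bigl[\E[\kappa r]\bigr].
\]
The last expectation is minus the bias of $\hat\beta$, so its norm is at most $R(\beta)^{1/2}$. As $M_2\le1$, we obtain $R(\beta)\le\nu+2b+\dist(\beta,K)R(\beta)^{1/2}$, which implies the assertion.
\end{proof}

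\section{Choices of $K$ and $\Pi$}\label{sec:ex}

\subsection{Regression with constrained coefficients}

Let $\mu=X\gamma$, where $X$ is a $p\times q$ matrix of rank $q$, and give $\gamma$ the flat prior on a closed convex set with non-empty interior. Sign restrictions, orderings, boxes, $\ell_1$ bounds and their intersections are all allowed. Under \eqref{HC}, the estimator is minimax as soon as there are seven residual degrees of freedom, $p-q\ge7$. Its risk is at most $q+1$ when the constrained regression is correct. Compared with the bound $q$ of \citet{Hartigan}, protection over all of $\R^p$ adds one unit.

\subsection{Several prior guesses}

Let $\mu=\sum_{i=1}^J\gamma_i\mu^{(i)}$ for affinely independent guesses $\mu^{(1)},\dots,\mu^{(J)}$, and let $\gamma$ be Dirichlet with parameters $\alpha_i\ge1$. A weighted geometric mean of non-negative affine functions is concave, so \ref{A1} holds with $\nu=\sum_i\alpha_i-1$ if this is at most $p$. With $\alpha_i\equiv1$ and $p\ge J+6$, the prior \eqref{HC} gives a proper Bayes minimax estimator with risk at most $J$ on the whole convex hull of the guesses. Unlike the condition of \citet{BSG} for discrete mixtures, this one does not involve the distances between the guesses.

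\subsection{Sets of full dimension}

Part~\ref{t2} of Theorem~\ref{thm:gen} covers the half-Cauchy prior with any fixed scale $A>0$, for which $a=b=1/2$ and $h(\kappa)=1/\{1+(A^2-1)\kappa\}$. It does not require $K$ to lie in a proper subspace. The following bounds are immediate from \eqref{eff}.
\begin{itemize}
\item If $K$ is the $\ell_1$ ball of radius $v$, then $k_*(K)\ge p-v^2$.
\item If $K$ is an ellipsoid with semi-axes $s_1\ge\dots\ge s_p$, then $k_*(K)\ge\max_{0\le i<p}(p-i-s_{i+1}^2)$.
\item If $\sum_i|\mu_{i+1}-\mu_i|\le v$ on $K$, as for monotone sequences of range at most $v$, then $k_*(K)\ge\lfloor p/2\rfloor-v^2/2$. Here we take $V=\{\mu:\mu_{2i-1}=\mu_{2i}\text{ for all }i\le p/2\}$.
\end{itemize}
In each case, the uniform prior on $K$ gives a minimax estimator once the bound exceeds a constant depending only on $A$. We have not computed this constant.

\subsection{A vague normal prior}

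For $p\ge8$, the uniform prior on a line segment of any length, or on a whole line, gives a minimax estimator under \eqref{HC}. A vague normal prior on the line, which is often used for the same purpose, does not.

\begin{prop}
Let $p\ge2$ and $\mu=(\mu_1,0,\dots,0)$ with $\mu_1\sim N(0,v)$. Under \eqref{HC}, $\hat\beta$ is not minimax for any sufficiently large $v$.
\end{prop}

\begin{proof}
Write $y=(y_1,y_2)\in\R\times\R^{p-1}$ and $m_0(y_2)=\int_0^1\kappa^{(p-1)/2}e^{-\kappa\|y_2\|^2/2}\pi(\kappa)\rd\kappa$. Up to a constant, $m_0$ is a mixture of centered normal densities with variances at least one. Hence $\beta_2\mapsto\E_{\beta_2}[\Delta m_0]$ integrates to zero and is negative at the origin. Fix $\beta_2$ at which it is positive. By Stein's identity, the risk of $y_2+\nabla m_0/(m_0+c)$ at $\beta_2$ is
\[
p-1+2c^{-1}\E_{\beta_2}[\Delta m_0]+O(c^{-2}),\qquad c\to\infty .
\]
Fix $c>0$ for which this risk exceeds $p-1$.

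The ratio of the $N(0,v+1/\kappa)$ and $N(0,v)$ densities at $\beta_1$ is
\[
\rho(\kappa)=\left(1+\frac1{\kappa v}\right)^{-1/2}\exp\left\{\frac{\beta_1^2}{2v(1+\kappa v)}\right\}.
\]
Consider $\int_0^{1/\sqrt v}\rho(\kappa)\kappa^{(p-1)/2}\pi(\kappa)\rd\kappa$ as $v\to\infty$. It tends to zero if $\beta_1=0$. It tends to infinity if $\beta_1^2=4pv\log v$, since then $\rho\ge v^p/\sqrt3$ on $[1/(2v),1/v]$. For large $v$ we may thus choose $\beta_1$ with $\beta_1^2\le4pv\log v$ so that the integral equals $c$.

With this choice, $\rho\to1$ uniformly on $[1/\sqrt v,1]$. For fixed $z$, replacing $\beta_1$ by $\beta_1+z$ changes the $N(0,v+1/\kappa)$ density by a factor that tends to one uniformly in $\kappa$, because $\beta_1/v\to0$. Therefore, at $y=(\beta_1+z,y_2)$ with $z$ and $y_2$ fixed,
\[
\hat\beta-y=-\left(y_1\E\left[\frac{\kappa}{1+\kappa v}\right],\ y_2\E[\kappa]\right)\to\left(0,\ \frac{\nabla m_0(y_2)}{m_0(y_2)+c}\right).
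\]
Fatou's lemma gives $\liminf_{v\to\infty}R(\beta_1,\beta_2)>p$.
\end{proof}

\end{document}
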